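\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Zer}{Zer}
\DeclareMathOperator{\Argmin}{Argmin}

\title[Strong convergence of backward-forward systems]{Strong convergence of backward-forward dynamical systems depends on the metric and not on the splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Backward-forward dynamics; preconditioning; weak and strong convergence; asymptotic equivalence; convex gradient flows}

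\begin{document}

\begin{abstract}
This paper asks which of the choices made in a variable metric backward-forward dynamical system for $0\in(A+B)z$ decide whether all trajectories converge strongly. We show that this property depends only on the sum $A+B$ and on the metric. It is unaffected by the splitting, the order of the two steps, the admissible step size, and discretization with a constant step. In contrast, every change of metric other than a rescaling can affect it. We construct a single convex function on $\ell^2$, with Lipschitz gradient, for which strong convergence fails in the standard metric and holds in every metric that is not a multiple of it. For a second function, strong convergence fails in every metric.
\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be a real Hilbert space, $A:H\to2^H$ a set-valued operator and $B:H\to H$ a cocoercive operator. We consider the problem
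\begin{equation}\label{P}
\text{find } z\in H \text{ with } 0\in(A+B)z,
\end{equation}
which includes the minimization of the sum of a nonsmooth and a smooth convex function.

Abbas and Attouch \cite{AA} and Bo\c t and Csetnek \cite{BC} approached \eqref{P} through continuous versions of the forward-backward method. Attouch et al.\ \cite{APR} studied the algorithm that takes the two steps in the opposite order. Gautam et al.\ \cite{GSY} inserted a fixed strongly positive operator $M$, the metric, and considered the backward-forward system
\begin{equation}\label{BF}
\dot u(t)=\lambda(t)\big[(I-\gamma M^{-1}B)J^M_{\gamma A}u(t)-u(t)\big]
\end{equation}
together with the forward-backward system
\begin{equation}\label{FB}
\dot x(t)=\lambda(t)\big[J^M_{\gamma A}(I-\gamma M^{-1}B)x(t)-x(t)\big],
\end{equation}
where $J^M_{\gamma A}=(I+\gamma M^{-1}A)^{-1}$. Their results assert weak convergence in general and strong convergence under uniform monotonicity. For $A=0$ and $B=\nabla g$, both systems reduce, after a change of time, to
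\begin{equation}\label{GF}
M\dot u(t)=-\nabla g(u(t)).
\end{equation}

Bruck \cite{Br} proved that convex gradient trajectories converge weakly when a minimizer exists, and Baillon \cite{Ba} showed that they need not converge strongly. G\"uler \cite{Gu}, Hundal \cite{Hu} and Bauschke et al.\ \cite{BMR} gave counterexamples for proximal and projection algorithms, and a recent one concerns FISTA \cite{Fi}. Attouch and Baillon \cite{AB} gave one for the regularized Newton dynamic, which for a constant parameter is \eqref{BF} with $B=0$ and $M=I$. Each of these results concerns one given inner product.

Passty \cite{Pa} and Miyadera and Kobayasi \cite{MK} showed how convergence can be transferred from one evolution to another; see \cite{PS} for a survey. Contreras and Peypouquet \cite{CP} proved such an equivalence between the forward-backward algorithm and the semigroup of $A+B$, for step sizes in $\ell^2\setminus\ell^1$. For the proximal algorithm applied to a subdifferential, G\"uler \cite{Gu} dispensed with square summability.

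Call a system or an iteration \emph{strongly convergent} if it converges in norm from every initial point. To solve \eqref{P} by the systems above, one chooses a splitting of the sum, an order, a step size and a metric. We ask: \emph{which of these choices can change whether the system is strongly convergent?} The classical sufficient conditions, such as uniform monotonicity, evenness, compactness, or a solution set with nonempty interior, do not involve the metric. One might therefore expect the metric to be irrelevant. It turns out to be the only choice that matters.
\begin{itemize}
\item[(a)] For a fixed metric, strong convergence depends only on $A+B$. It is the same for \eqref{BF}, for \eqref{FB}, and for their discretizations with constant steps (Theorem \ref{T1}). Neither vanishing steps nor a potential is required.
\item[(b)] There is a smooth convex $g$ on $\ell^2$ such that \eqref{GF} is strongly convergent for no metric (Theorem \ref{T2}).
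\item[(c)] There is a smooth convex $g$ on $\ell^2$ such that \eqref{GF} is strongly convergent if and only if $M$ is \emph{not} a multiple of $I$ (Theorem \ref{T3}).
\end{itemize}
Statement (c) is the main result. It shows that an arbitrarily small change of the step size in a single coordinate can turn weak convergence into strong convergence. To our knowledge, it had not been asked whether strong convergence depends on a fixed metric. A different question, about drifting metrics, is listed in \cite[Problem P035]{Me}.

The proof of (a) uses the almost-orbit method of \cite{Pa,MK}. In (b) and (c) we borrow Baillon's idea of turning a trajectory from one coordinate to the next on widely separated time scales, and we implement it by a discrete form of Moreau's sweeping process \cite{Mo}. The new ingredient in (c) is a family of convex sets whose sweeping dissipates energy unless a prescribed vector is an eigenvector of $M$.

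Section \ref{S2} contains the definitions and two comparison results. The theorems are proved in Section \ref{S3}, first for operators and then for functions. Section \ref{S4} gives examples.

\section{Preliminaries}\label{S2}

A \emph{metric} is a bounded, self-adjoint, strongly positive operator $M$ on $H$. We write $H_M$ for $H$ with the inner product $\ip{Mx}{y}$, and $\|\cdot\|_M$ for the corresponding equivalent norm. The projection $P_K$ onto a closed convex set $K$, distances to sets, and orthogonality always refer to the original norm $\|\cdot\|$.

\begin{definition}
An operator $F:H\to H$ is \emph{$\kappa$-cocoercive}, where $\kappa>0$, if $\ip{Fx-Fy}{x-y}\ge\kappa\|Fx-Fy\|^2$ for all $x,y$. For $T:H\to2^H$ and $\rho\in\R$, put $T_\rho=(T^{-1}+\rho I)^{-1}$. The operator $T$ is \emph{maximally $\rho$-cohypomonotone} if $T_\rho$ is maximally monotone.
\end{definition}

\begin{lemma}[\cite{APR}]\label{L1}
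Let $\gamma,\alpha>0$. Then $T$ is maximally $(\gamma-\alpha)$-cohypomonotone exactly when $T_\gamma=\gamma^{-1}(I-(I+\gamma T)^{-1})$ is an $\alpha$-cocoercive map from $H$ to $H$.
\end{lemma}

The following facts are classical; see \cite{Br,PS}. We shall also apply them in $H_M$.

\begin{lemma}\label{L2}
Let $F$ be cocoercive, $Fz=0$, and $\dot u=-Fu$ on $[0,\infty)$.
\begin{itemize}
\item[(i)] The distance between two trajectories is nonincreasing, and so are $\|u-z\|$ and $\|\dot u\|$. Moreover, $\ip{Fu}{u-z}\in L^1$ and $Fu\in L^2$.
\item[(ii)] If $F=\nabla g$ with $g$ convex, then $g(u(t))-g(z)\le\|u(0)-z\|^2/(2t)$, and $u(t)$ converges weakly to a minimizer of $g$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{P1}
Let $F$ be $\kappa$-cocoercive and let $\dot u=-Fu$ be strongly convergent. A locally absolutely continuous curve $\xi:[0,\infty)\to H$ converges strongly under either of the following conditions:
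\begin{itemize}
\item[(i)] there is a nonnegative $\phi\in L^1$ such that, for almost every $t$,
\[\ip{\dot\xi(t)+F\zeta}{\xi(t)-\zeta}\le\phi(t)\quad\text{for all }\zeta\in H;\]
\item[(ii)] $\dot\xi=-F\tilde\xi$ almost everywhere, for some $\tilde\xi$ with $\tilde\xi-\xi\in L^2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $u$ be the trajectory on $[s,\infty)$ with $u(s)=\xi(s)$. Taking $\zeta=u(t)$ and integrating gives $\|\xi(t)-u(t)\|^2\le2\int_s^\infty\phi$ for $t\ge s$. Since $u$ converges and $s$ is arbitrary, $\xi(t)$ is Cauchy as $t\to\infty$.

(ii) By cocoercivity,
\[
\ip{F\zeta-F\tilde\xi}{\xi-\zeta}\le-\kappa\|F\zeta-F\tilde\xi\|^2+\|F\zeta-F\tilde\xi\|\,\|\xi-\tilde\xi\|\le\frac{\|\xi-\tilde\xi\|^2}{4\kappa},
\]
so (i) applies.
\end{proof}

\begin{proposition}\label{P2}
Let $F$ be $\kappa$-cocoercive with $\Zer F\ne\emptyset$, and let $0<h<2\kappa$. Then $\dot u=-Fu$ is strongly convergent if and only if the iteration $u_{n+1}=u_n-hFu_n$ is.
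\end{proposition}

\begin{proof}
Suppose that the system is strongly convergent. For $z\in\Zer F$,
\[\|u_{n+1}-z\|^2\le\|u_n-z\|^2-h(2\kappa-h)\|Fu_n\|^2,\]
so $\sum\|Fu_n\|^2<\infty$. Proposition \ref{P1}(ii) applies to $\xi(nh+\tau)=u_n-\tau Fu_n$ and $\tilde\xi(nh+\tau)=u_n$, where $0\le\tau<h$.

Conversely, suppose that the iteration is strongly convergent. Let $u$ be a trajectory and $w=Fu\in L^2$. Start the iteration at $u(s)$, and put $w_n=Fu_n$, $\xi(s+nh+\tau)=u_n-\tau w_n$ and $\kappa'=\kappa-h/2$. At $t=s+nh+\tau$ we have
\begin{align*}
\frac{d}{dt}\frac{\|u-\xi\|^2}{2}&\le-\kappa\|w-w_n\|^2-\tau\ip{w-w_n}{w_n}\\
&\le2\kappa\|w\|\|w_n\|-(\kappa-\tau)\|w_n\|^2\le\frac{\kappa^2}{\kappa'}\|w\|^2+\Big(\tau-\frac h2\Big)\|w_n\|^2 .
\end{align*}
The last term has integral zero over each step. Hence
\[\|u(s+nh)-u_n\|^2\le\frac{2\kappa^2}{\kappa'}\int_s^\infty\|w\|^2 .\]
Also $\|u(t)-u(s+nh)\|^2\le h\int_s^\infty\|w\|^2$. Since $(u_n)$ converges and $s$ is arbitrary, $u(t)$ is Cauchy.
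\end{proof}

\section{Strong convergence of the trajectories}\label{S3}

\subsection{Operator framework}
Fix a metric $M$ and $\gamma>0$. We use the following assumptions, in which $\alpha,\beta>0$:
\begin{itemize}
\item[(A1)] $M^{-1}A$ is maximally $(\gamma-\alpha)$-cohypomonotone in $H_M$.
\item[(A2)] $M^{-1}B$ is $\beta$-cocoercive in $H_M$, and $\gamma^2<4\alpha\beta$.
\item[(A3)] Problem \eqref{P} has a solution.
\item[(A4)] $\lambda\ge0$ is locally integrable and $\int_0^\infty\lambda=\infty$.
\end{itemize}
The bound $\gamma^2<4\alpha\beta$ is the composition condition for conically averaged maps \cite{BDP}. For $M=I$ it covers the range $\gamma<2\min\{\alpha,\beta\}$ used in \cite{GSY}. For maximally monotone $A$ one may take $\alpha=\gamma$, and it becomes the bound $\gamma<4\beta$ of \cite{AA}.

\begin{theorem}\label{T1}
Let (A1)--(A4) hold. Let $(A',B',\gamma')$ also satisfy (A1) and (A2), with the same metric and its own constants, and suppose that $A'+B'=A+B$. Put
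\[\kappa=\frac{4\alpha\beta-\gamma^2}{4(\alpha+\beta-\gamma)}\]
and let $0<\lambda_0<2\kappa/\gamma$. If one of the following is strongly convergent, then all of them are:
\begin{itemize}
\item[(i)] the system \eqref{BF};
\item[(ii)] the system \eqref{FB};
\item[(iii)] the system \eqref{BF} for $(A',B',\gamma')$;
\item[(iv)] the iteration $u_{n+1}=u_n+\lambda_0[(I-\gamma M^{-1}B)J^M_{\gamma A}u_n-u_n]$;
\item[(v)] the iteration $x_{n+1}=x_n+\lambda_0[J^M_{\gamma A}(I-\gamma M^{-1}B)x_n-x_n]$.
\end{itemize}
If $A$ is maximally monotone, the proximal iteration $x_{n+1}=J^M_{h(A+B)}x_n$, with any $h>0$, can be added to the list.
\end{theorem}

The unrelaxed case $\lambda_0=1$ is allowed whenever $\gamma<2\min\{\alpha,\beta\}$.

\begin{proof}
Working in $H_M$, we may assume that $M=I$. After a change of time, \eqref{BF} and \eqref{FB} become $\dot u=-Fu$ and $\dot x=-Gx$, where
\[F=A_\gamma+B\circ(I-\gamma A_\gamma),\qquad G=B+A_\gamma\circ(I-\gamma B).\]
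By Lemma \ref{L1}, $A_\gamma$ is $\alpha$-cocoercive. The quadratic form $Q(p,b)=\alpha\|p\|^2+\gamma\ip pb+\beta\|b\|^2$ satisfies
\[Q(p,b)\ge c_0(\|p\|^2+\|b\|^2)\quad\text{and}\quad Q(p,b)\ge\kappa\|p+b\|^2\]
for some $c_0>0$; the second bound follows by minimizing with $p+b$ fixed. For $p_i=A_\gamma u_i$ and $b_i=B(u_i-\gamma p_i)$, the two cocoercivity inequalities give
\begin{equation}\label{Q}
\ip{Fu_1-Fu_2}{u_1-u_2}\ge Q(p_1-p_2,b_1-b_2).
\end{equation}
Thus $F$ is $\kappa$-cocoercive, and by symmetry so is $G$.

Fix a solution $z$ of \eqref{P}, and put $b^*=Bz$, $p^*=-b^*$ and $u^*=z+\gamma p^*$. Then $A_\gamma u^*=p^*$ and $Fu^*=Gz=0$. Proposition \ref{P2} now gives (i)$\Leftrightarrow$(iv) and (ii)$\Leftrightarrow$(v).

Along a trajectory $\dot u=-Fu$, put $p=A_\gamma u$, $y=u-\gamma p$, $b=By$ and $w=p+b=-\dot u$. By \eqref{Q} and Lemma \ref{L2},
\begin{equation}\label{int}
\ip{w}{u-u^*}\in L^1,\qquad p-p^*,\ b-b^*,\ w\in L^2 .
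\end{equation}

(ii)$\Rightarrow$(i). Let $\xi=u-\gamma p^*$. Given $\zeta\in H$, put $\bar b=B\zeta$ and $\bar p=A_\gamma(\zeta-\gamma\bar b)$, so that $G\zeta=\bar p+\bar b$. We have
\[\xi-\zeta=(y-\zeta)+\gamma(p-p^*)=\big(u-(\zeta-\gamma\bar b)\big)+\gamma(b-\bar b)-\gamma(b-b^*).\]
Pair the first expression with $b-\bar b$ and the second with $p-\bar p$. This yields
\begin{align*}
\ip{w-G\zeta}{\xi-\zeta}&\ge Q(p-\bar p,b-\bar b)+\gamma\ip{b-\bar b}{p-p^*}-\gamma\ip{p-\bar p}{b-b^*}\\
&\ge-\frac{\gamma^2}{4c_0}\big(\|p-p^*\|^2+\|b-b^*\|^2\big).
\end{align*}
By \eqref{int} and Proposition \ref{P1}(i), $\xi$ converges strongly, and hence so does $u$. Exchanging the roles of the cocoercive maps $A_\gamma$ and $B$ proves (i)$\Rightarrow$(ii).

(iii)$\Rightarrow$(i). Mark the objects of the second splitting by primes, using the same $z$. Since $w\in(A+B)y$, the vector $p'=w-B'y$ belongs to $A'y$. Therefore $\tilde\xi=y+\gamma'p'$ satisfies $A'_{\gamma'}\tilde\xi=p'$ and $F'\tilde\xi=w$. For $\xi=u-u^*+u'^*$ we obtain
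\[\dot\xi=-F'\tilde\xi,\qquad\tilde\xi-\xi=\gamma'(p'-p'^*)-\gamma(p-p^*).\]
Inequality \eqref{Q} for $F'$ gives
\[c_0'\|p'-p'^*\|^2\le\ip{w}{\tilde\xi-u'^*}=\ip w{u-u^*}+\gamma'\ip w{p'-p'^*}-\gamma\ip w{p-p^*}.\]
By Young's inequality and \eqref{int}, $p'-p'^*\in L^2$. Thus Proposition \ref{P1}(ii) applies. The converse follows by symmetry.

Finally, if $A$ is maximally monotone, so is $A+B$. Apply what has been proved to the triple $(A+B,0,h)$, with $\alpha=\beta=h$ and $\lambda_0=1$.
\end{proof}

\subsection{Function framework}
From now on $H$ is separable and infinite-dimensional, with orthonormal basis $(e_n)_{n\ge1}$, and $E_n=\operatorname{span}\{e_1,\dots,e_n\}$. The letter $C$ denotes constants that may change from line to line.

Let $H=\Omega_0\supset\Omega_1\supset\cdots$ be closed convex sets with intersection $\{0\}$, and let $d_l$ be the distance to $\Omega_l$. Define
\begin{equation}\label{g}
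g=\frac12\sum_{l\ge1}\rho_l\,d_l^2,\qquad\rho_l=8^{-l^2},\qquad t_0=0,\quad t_l=4^l/\rho_l\quad(l\ge1).
\end{equation}
Then $g$ is convex, $\Argmin g=\{0\}$, and $\nabla g=\sum\rho_l(I-P_{\Omega_l})$ is $1$-cocoercive, since each $I-P_{\Omega_l}$ is $1$-cocoercive and $\sum\rho_l\le1$. Every trajectory of \eqref{GF} converges weakly to $0$. The next proposition describes the trajectories in all metrics at once.

\begin{proposition}\label{P3}
Let $g$ be given by \eqref{g}. For every metric $M$ and $R>0$ there is a constant $C$ such that, for every trajectory of \eqref{GF} with $\|u(0)\|\le R$, the points $x_l=u(t_l)$ have the following properties:
\begin{itemize}
\item[(i)] $d_l(x_l)\le C2^{-l}$, and if $u(0)\in\Omega_l$, then $\|x_l-u(0)\|\le C2^{-l}$.
\item[(ii)] $\|x_l-\zeta\|_M\le\|x_{l-1}-\zeta\|_M+C2^{-l}$ for all $\zeta\in\Omega_l$.
\item[(iii)] $\sum_l\|x_l-x_{l-1}\|^2<\infty$.
\item[(iv)] If $M=I$, then $\|x_l-P_{\Omega_l}x_{l-1}\|\le C2^{-l}$.
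\end{itemize}
\end{proposition}

\begin{proof}
Put $T=t_l-t_{l-1}$. We have $\|u(t)\|\le C$, $\ t_l\sum_{j>l}\rho_j\le2^{-l}$ and $\rho_lT\ge4^l/2$.

(i) Lemma \ref{L2}(ii) gives $\rho_ld_l(x_l)^2\le C/t_l$. If $u(0)\in\Omega_l$, then $\|\dot u(t)\|\le C\|\nabla g(u(0))\|\le C\sum_{j>l}\rho_j$ for all $t$.

(ii) Let $g_l=\frac12\sum_{j\le l}\rho_jd_j^2$ and $\bar x=P_{\Omega_{l-1}}x_{l-1}$. Let $v$ solve $M\dot v=-\nabla g_l(v)$ with $v(0)=\bar x$. Since $\|\nabla g(u)-\nabla g_l(u)\|\le C\sum_{j>l}\rho_j$, the monotonicity of $\nabla g_l$ and (i) give
\begin{equation}\label{close}
\|x_{l-1}-v(0)\|_M+\|x_l-v(T)\|_M\le C2^{-l}.
\end{equation}
Every $\zeta\in\Omega_l$ minimizes $g_l$, so $\|v-\zeta\|_M$ is nonincreasing. This proves (ii).

(iii) Put $d=d_l(\bar x)$. Taking $\zeta=P_{\Omega_l}\bar x$ above shows that $\|v(T)-v(0)\|\le Cd$. Since $\|\nabla g_l(\bar x)\|=\rho_ld$, we have $\|\dot v\|\le C_1\rho_ld$ with $C_1\ge1$ depending only on $M$. Hence $d_l(v(t))\ge d/2$ for $0\le t\le1/(2C_1\rho_l)$, and this interval lies in $[0,T]$. By convexity,
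\[\frac d{dt}\|v\|_M^2\le-2g_l(v)\le-\rho_ld_l(v)^2 .\]
Thus $d^2\le8C_1(\|v(0)\|_M^2-\|v(T)\|_M^2)$. With \eqref{close} we get
\[\|x_l-x_{l-1}\|^2\le C\big(\|x_{l-1}\|_M^2-\|x_l\|_M^2+2^{-l}\big),\]
and the right side is summable.

(iv) For $M=I$ we have $v(t)=P_{\Omega_l}\bar x+\exp(-\rho_lt)(\bar x-P_{\Omega_l}\bar x)$, because this curve stays in $\Omega_{l-1}$. Now use \eqref{close}.
\end{proof}

We first show that a change of metric cannot always restore strong convergence.

\begin{theorem}\label{T2}
There is a convex function $g:H\to\R$ with $1$-Lipschitz gradient and $\Argmin g=\{0\}$ such that, for every metric $M$, some trajectory of \eqref{GF} does not converge strongly.
\end{theorem}

\begin{proof}
For $k\ge1$ and $0\le i\le k^2$, consider the closed convex cone
\[\Gamma_{k,i}=\Big\{r(\cos\psi\,e_k+\sin\psi\,e_{k+1}):r\ge0,\ -\frac\pi2+\frac{i\pi}{k^2}\le\psi\le\frac\pi2\Big\}+E_{k+1}^\perp .\]
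Note that $\Gamma_{k,k^2}=\Gamma_{k+1,0}$. List these cones lexicographically as $\Omega_1,\Omega_2,\dots$ and define $g$ by \eqref{g}. Put $h_l=\pi/k^2$ for the index $l$ of the pair $(k,i)$. Then $\sum h_l^2<\infty$, and $d_l(y)\le h_l\|y\|$ for $y\in\Omega_{l-1}$ and $l\ge2$.

Fix $M$ and a trajectory with $\|u(0)\|=1$. Put $y_l=P_{\Omega_l}x_l$ and $\Delta_l=y_l-y_{l-1}$. By Proposition \ref{P3},
\[\|y_l-\zeta\|_M\le\|y_{l-1}-\zeta\|_M+C2^{-l}\qquad(\zeta\in\Omega_l),\]
where $C$ depends only on $M$. For $l\ge2$, the choice $\zeta=P_{\Omega_l}y_{l-1}$ gives $\|\Delta_l\|\le C(h_l+2^{-l})$. The choice $\zeta=2y_l$ gives $\|y_l\|_M^2\le\|y_l+\Delta_l\|_M^2+C2^{-l}$. By the parallelogram law,
\[\|y_{l-1}\|_M^2-\|y_l\|_M^2\le2\|\Delta_l\|_M^2+C2^{-l}\le C(h_l^2+2^{-l}).\]
If $u(0)$ is a unit vector of $\Omega_n$, then Proposition \ref{P3}(i) yields
\[\lim_{t\to\infty}\|u(t)\|_M^2\ge\|M^{-1}\|^{-1}-C2^{-n}-C\sum_{l>n}h_l^2 .\]
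This is positive for large $n$.
\end{proof}

We now prepare the main construction. Its idea is to turn the trajectory through many new coordinates while making one old coordinate $\ip ye$ oscillate. The other old coordinates are confined to a much smaller ball. For $M=I$ they do not move. For a general $M$, a push along $e$ causes motion along $M^{-1}e$. If this vector is not parallel to $e$, the trajectory presses repeatedly against the boundary of the small ball and loses energy.

A \emph{block} is a finite list of sets. It is determined by integers $n\ge1$, $q\ge2$, $N\ge64q$ and $m\ge1$, a unit vector $e\in E_n$, and signs $\sigma_1,\dots,\sigma_N\in\{-1,1\}$. Put
\[\ep=\sqrt{q/N}\le\tfrac18,\qquad\theta=4^{-q},\qquad f_j=e_{n+1+j},\qquad V_j=E_{n+1+j}^\perp\qquad(j\ge0).\]
Define unit vectors by $v_0=f_0$ and $v_j=(v_{j-1}+\ep f_j)/\sqrt{1+\ep^2}$. Since $\ip{v_j}{f_0}=(1+\ep^2)^{-j/2}$, we have
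\begin{equation}\label{v}
\ip{v_j}{f_0}\ge2^{-q}\quad(0\le j\le N),\qquad\ip{v_N}{f_0}\le q^{-1/2}.
\end{equation}
For $0\le j\le N$, let
\begin{align*}
Z&=\{ce+\xi:\ |c|\le\theta\ep,\ \xi\in E_n\cap e^\perp,\ \|\xi\|\le\theta^2\ep\},\\
L_j&=\{y\in Z+\R v_j+V_j:\ \theta|\ip ye|\le\ep\ip y{f_0}/q\}.
\end{align*}
The three summands in $L_j$ are mutually orthogonal. From \eqref{v} we get
\begin{equation}\label{mem}
y\in Z+\R v_j+V_j\ \text{ and }\ \ip y{v_j}\ge q8^{-q}\quad\Longrightarrow\quad y\in L_j .
\end{equation}

The block consists of $L_0$, then rounds $1,\dots,N$, and then a transfer. In round $j$ we use the coordinates
\[a=\ip y{v_{j-1}},\qquad s=\ip y{f_j},\qquad c=\ip ye .\]
On $L_{j-1}$ they satisfy
\begin{equation}\label{ac}
a\ge0,\qquad\theta|c|\le\ep a/q .
\end{equation}
\emph{Round $j$} consists of the following sets, in this order:
\begin{itemize}
\item the \emph{tilted sets} $L_{j-1}\cap\{s+\sigma_j\theta c\ge\tau\ep a\}$, where $\tau$ takes $m+1$ equally spaced values from $-1$ to $1-1/q$;
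\item the \emph{straight sets}, which are the intersections of the last tilted set with $\{s\ge\tau\ep a\}$, where $\tau$ takes $m+1$ equally spaced values from $0$ to $1$;
\item the set $L_j=L_{j-1}\cap\{s=\ep a\}$.
\end{itemize}
With $n'=n+N+1$, the \emph{transfer} consists of the sets
\[L_N\cap\big\{y:\ \ip y{f_{N+1}}\ge0,\ \ \|P_{E_{n'}}y\|\cos\psi\le\ip y{f_{N+1}}\sin\psi\big\},\]
where $\psi$ takes $m+1$ equally spaced values from $\pi/2$ to $0$.

All these sets are closed and convex and contain $0$. By \eqref{ac} the list is decreasing. Its last member is $\R_+f_{N+1}+V_{N+1}$.

\begin{lemma}\label{L3}
Let $\frac12\le r\le1$, $0<\chi\le\frac12$ and $m\ge4(2N+1)/\chi$. The signs can be chosen so that the successive projections onto the sets of the block take $rf_0$ to $r'f_{N+1}$, where $(1-\chi)r\le r'\le r$.
\end{lemma}

\begin{proof}
At each step we project only onto the newly imposed half-space or cone. We check by induction that the result lies in the corresponding set of the block, so that it is also the projection onto that set. We shall see that at most $(2N+1)m$ steps move the point, and that each multiplies its squared norm by at least $1-4/m^2$. Consequently the norm stays in $[(1-\chi)r,r]\subset[\frac14,1]$.

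Suppose that round $j$ starts at $av_{j-1}+c_0e\in L_{j-1}$, with $a\ge\frac18$. Choose $\sigma_j$ so that $\sigma_jc_0\le0$. The normals of the half-spaces of this round are
\[f_j+\sigma_j\theta e-\tau\ep v_{j-1}\qquad\text{and}\qquad f_j-\tau\ep v_{j-1}.\]
Hence the point stays in $\operatorname{span}\{e,v_{j-1},f_j\}$, and $s$ is nondecreasing, starting from $0$. The first tilted set causes no motion by \eqref{ac}, and the first straight set causes none because $s\ge0$. At any other step, $\tau$ increases by at most $2/m$, so the point $y$ moves by at most $2\|y\|/m<\frac18$. The half-spaces are cones, so the bound on the squared norm follows from Pythagoras' theorem.

During the tilted steps, $\sigma_jc=\sigma_jc_0+\theta s$. After a tilted step that moves the point, $s+\sigma_j\theta c=\tau\ep a\le\ep$. Thus $(1+\theta^2)s\le\ep+\theta^2\ep$, which gives
\[0\le s\le\ep,\qquad|c|\le\theta\ep .\]
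A straight step that moves the point ends with $s=\tau\ep a$, leaves $c$ unchanged and does not increase $a$. It therefore preserves these bounds and the last tilted inequality. Since the norm is at least $\frac14$, we have $|a|\ge\frac18$ throughout. The steps are too short to change the sign of $a$, so $a\ge\frac18\ge q8^{-q}$. By \eqref{mem} the point stays in $L_{j-1}$, as required.

The inequality $s\le\ep a$ holds initially and, by \eqref{ac}, after each step that moves the point. After the last straight set we therefore have $s=\ep a$. The point then lies in $L_j$ and has the form required for the next round.

The transfer starts at a point $y\in L_N\cap E_{n'}$. Each of its $m$ moves turns the point by $\pi/(2m)$ towards $f_{N+1}$ and multiplies the squared norm by $\cos^2(\pi/(2m))\ge1-4/m^2$. The points obtained lie in $[0,1]y+\R_+f_{N+1}\subset L_N$.
\end{proof}

\begin{theorem}\label{T3}
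There is a convex function $g:H\to\R$ with $1$-Lipschitz gradient and $\Argmin g=\{0\}$ such that the following statements hold:
\begin{itemize}
\item[(i)] If $M$ is a multiple of $I$, then some trajectory of \eqref{GF} does not converge strongly.
\item[(ii)] If $M$ is any other metric, then every trajectory of \eqref{GF} converges strongly.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal D$ consist of the vectors $e_i$, $i\ge1$, and $(e_1+e_i)/\sqrt2$, $i\ge2$. Choose a sequence $(e^{(k)},q_k)_{k\ge1}$, with $e^{(k)}\in E_k$, in which every pair of $\mathcal D\times\{2,3,\dots\}$ occurs infinitely often.

Put $n_1=1$, $r_1=1$ and $\delta_0=\frac14$. Block $k$ has $n=n_k$, $e=e^{(k)}$ and $q=q_k$. Its other data are chosen in the following order.
\begin{itemize}
\item Take $N$ so large that $\ep\le\delta_{k-1}/2$, and put $n_{k+1}=n_k+N+1$.
\item Take $m$ and the signs from Lemma \ref{L3}, with $r=r_k$ and $\chi=2^{-k-1}$, and put $r_{k+1}=r'$. Then $r_{k+1}\ge\prod_{i\le k}(1-2^{-i-1})\ge\frac12$.
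\item Take $0<\delta_k\le\delta_{k-1}/2$ so small that $\delta_k$ times the number of sets in the block is at most $2^{-k}$.
\end{itemize}
Concatenate the blocks into one sequence $K_1,K_2,\dots$. For an index $l$ in block $k$, put $\omega_l=\delta_k$ and
\[\Omega_l=\{y:\operatorname{dist}(y,K_l)\le\omega_l\}.\]
Then $\sum\omega_l<\infty$. For $k\ge2$, each point of the first set of block $k$ is within $2\theta\ep\le\delta_{k-1}/2$ of the last set of block $k-1$. Hence the sets $\Omega_l$ decrease. A point in all of them satisfies $\|P_{E_{n_{k+1}}}y\|\le\delta_k$ for every $k$, so it is $0$. Define $g$ by \eqref{g}.

\medskip
(i) By a change of time we may take $M=I$. Let $z_0=e_2$ and $z_l=P_{K_l}z_{l-1}$. By Lemma \ref{L3}, $\frac12\le\|z_l\|\le1$ for all $l$. Start the trajectory at $z_{l_0}\in\Omega_{l_0}$. Since $\|P_{\Omega_l}x-P_{K_l}x\|\le\omega_l$ for every $x$, Proposition \ref{P3}(i) and (iv) give
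\[\|x_l-z_l\|\le C2^{-l_0}+\sum_{i>l_0}(\omega_i+C2^{-i})\qquad(l\ge l_0).\]
For large $l_0$ the right side is less than $\frac14$. The trajectory then does not converge strongly to its weak limit $0$.

\medskip
(ii) Let $M$ not be a multiple of $I$. Then some $e\in\mathcal D$ is not an eigenvector of $M^{-1}$. Hence there is a finitely supported unit vector $e'\perp e$ with
\[\nu:=\ip{M^{-1}e'}{e}\ne0 .\]
Suppose that a trajectory satisfies $r:=\lim_{t\to\infty}\|u(t)\|_M>0$. Below, $C$ may depend on $M$, $e$, $e'$ and the trajectory, but not on $q$ or on the block.

\smallskip
\emph{Step 1: basic inequalities.} Put $y_l=P_{K_l}x_l$ and $\Delta_l=y_l-y_{l-1}$. By Proposition \ref{P3}(i), $\sum\|y_l-x_l\|<\infty$. Since $\|x_l\|_M$ is nonincreasing, the sequence $\|y_l\|_M^2$ has bounded variation and tends to $r^2$. Use Proposition \ref{P3}(iii), and square the inequality in Proposition \ref{P3}(ii). This gives a summable sequence $(\eta_l)_{l\ge2}$ such that
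\begin{gather}
\|\Delta_l\|_M^2+\big|\|y_l\|_M^2-\|y_{l-1}\|_M^2\big|\le\eta_l,\label{F1}\\
\ip{M\Delta_l}{\zeta}\ge-\eta_l(1+\|\zeta\|)\qquad(\zeta\in K_l).\label{F2}
\end{gather}
Let $l<l'$ be in the same block, and put $D=y_{l'}-y_l$. Sum \eqref{F2} and use the identity $2\ip{MD}{y_l}=\|y_{l'}\|_M^2-\|y_l\|_M^2-\|D\|_M^2$. We obtain
\begin{equation}\label{F3}
\|D\|_M^2\le2\ip{MD}{\zeta-y_l}+(3+2\|\zeta\|)\sum_{l<i\le l'}\eta_i\qquad(\zeta\in K_{l'}).
\end{equation}

Fix $q$ and consider only the blocks with parameters $(e,q)$. We write $o(1)$ for quantities that tend to $0$ along these blocks, uniformly in the round $j$. In such a block, let $Y_j$ be the point $y_l$ attached to the set $L_j$, and let $\mu_j$ be the sum of the $\eta_l$ over round $j$. Then
\[\ep=o(1),\qquad\sum_{j=1}^N\mu_j=o(1),\qquad N\ep^2=q .\]

\emph{Step 2: the coefficient of $v_j$ is bounded below.} The subspace $V_j$ is contained in $L_j$ and in every earlier set $K_i$, including those of earlier blocks. For all these indices $i$, letting $\|\zeta\|\to\infty$ in \eqref{F2}, with $\zeta\in V_j$, gives
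\begin{equation}\label{fut}
\|P_{V_j}M\Delta_i\|\le\eta_i .
\end{equation}
Thus, for any fixed $l_0$ and all late blocks,
\[\|P_{V_j}MY_j\|\le\|P_{E_n^\perp}My_{l_0}\|+\sum_{i>l_0}\eta_i .\]
Since $n\to\infty$ along the blocks and $l_0$ is arbitrary,
\begin{equation}\label{tail}
\|P_{V_j}MY_j\|=o(1).
\end{equation}
Put $a_j=\ip{Y_j}{v_j}\ge0$. From $Y_j\in Z+a_jv_j+V_j$ and \eqref{tail} we get $\ip{MY_j}{Y_j}\le Ca_j+o(1)$. The left side tends to $r^2$. Hence there is $a_*>0$, independent of $q$, such that in all late blocks
\begin{equation}\label{low}
a_j\ge2a_*\qquad(0\le j\le N).
\end{equation}
From now on, $q$ is so large that $q8^{-q}\le a_*/2$.

\smallskip
\emph{Step 3: the displacement in one round.} Let $Y_j'$ and $Y_j''$ be the points attached to the first and last tilted sets of round $j$. Put
\[D_j=Y_j''-Y_j',\qquad p_j=\ip{MD_j}{f_j},\qquad U_j=Y_j-Y_{j-1}.\]
The point $Y_j'+2\ep a(Y_j')f_j$ belongs to every tilted set of the round. Using it in \eqref{F3} gives
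\begin{equation}\label{D}
\|D_j\|^2\le C(\ep|p_j|+\mu_j),\qquad\|y_l-Y_j'\|^2\le C(\ep^2+\mu_j),
\end{equation}
for every tilted index $l$ of the round. Also $\|Y_j'-Y_{j-1}\|_M^2\le\mu_j$ by \eqref{F1}. With \eqref{low}, this shows that in late blocks
\begin{equation}\label{low2}
a(y_l)\ge a_*\quad\text{for every tilted index } l .
\end{equation}

By \eqref{ac}, the point $Y_j''+(2\ep/q)a(Y_j'')f_j$ belongs to every straight set of the round. By \eqref{F3} and Young's inequality, the squared displacement over the straight sets is at most $C(\ep^2/q^2+\mu_j)$. The final step of the round is bounded by \eqref{F1}. Altogether,
\begin{equation}\label{U}
\|U_j\|^2\le C\big(\ep|p_j|+\ep^2/q^2+\mu_j\big).
\end{equation}

\emph{Step 4: the condition $\nu\ne0$ forces the $p_j$ to be small.} Let $l$ be a tilted index of round $j$. The two points
\[\zeta_\pm=\tfrac12y_l\pm\tfrac12\theta\ep\,(e-\sigma_j\theta f_j)\]
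lie in $Z+\R v_{j-1}+V_{j-1}$, because $Z$ is convex. By \eqref{mem} and \eqref{low2} they lie in $L_{j-1}$. The tilted inequality is homogeneous and is unchanged by adding multiples of $e-\sigma_j\theta f_j$, so $\zeta_\pm\in K_l$. By \eqref{F1}, $|\ip{M\Delta_l}{y_l}|\le\eta_l$. Inserting $\zeta_\pm$ in \eqref{F2} and summing over $l$, we find
\begin{equation}\label{e1}
\theta\ep\,\big|\ip{MD_j}{e}-\sigma_j\theta p_j\big|\le C\mu_j .
\end{equation}
Each tilted set also contains the ball of radius $\theta^2\ep$ about $0$ in $E_n\cap e^\perp$. Hence \eqref{F2} gives
\begin{equation}\label{e2}
\theta^2\ep\,\|P_{E_n\cap e^\perp}MD_j\|\le C\mu_j .
\end{equation}
In late blocks $e'\in E_n\cap e^\perp$, and the definition of $Z$ gives
\begin{equation}\label{e3}
|\ip{MD_j}{M^{-1}e'}|=|\ip{D_j}{e'}|\le2\theta^2\ep .
\end{equation}

Write $M^{-1}e'=\nu e+\xi+\xi'$, with $\xi\in E_n\cap e^\perp$ and $\xi'\in E_n^\perp$. Then $\|\xi\|\le C$ and $\|\xi'\|=o(1)$. Since $\nu\ne0$, \eqref{e2} and \eqref{e3} imply
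\[|\ip{MD_j}{e}|\le C\Big(\theta^2\ep+\frac{\mu_j}{\theta^2\ep}+\|\xi'\|\,\|D_j\|\Big).\]
Together with \eqref{e1}, this yields
\[\ep|p_j|\le C\big(\theta\ep^2+\theta^{-3}\mu_j+\theta^{-1}\|\xi'\|\,\ep\|D_j\|\big).\]
The second bound in \eqref{D} gives $\sum_j\ep\|D_j\|\le Cq+o(1)$. As $q$ and $\theta$ are fixed, we get $\sum_j\ep|p_j|\le C\theta q+o(1)$. Since $\theta q\le1/q$, \eqref{U} now shows that
\begin{equation}\label{small}
\sum_{j=1}^N\|U_j\|^2\le\frac Cq+o(1).
\end{equation}

\emph{Step 5: the contradiction.} Let $1\le j\le N$. Both $Y_j$ and $Y_N$ lie in $L_j$. By \eqref{low} we can therefore write
\[Y_N=tY_j+b+w,\qquad0\le t\le C,\quad\|b\|\le C\theta\ep,\quad w\in V_j,\quad\|w\|\le C,\]
where $t=\ip{Y_N}{v_j}/a_j$. By \eqref{F1}, $2\ip{MU_j}{Y_j}\le\|U_j\|_M^2+\mu_j$. By \eqref{fut}, $\ip{MU_j}{w}\le C\mu_j$. Hence
\[\ip{MU_j}{Y_N}\le C\big(\|U_j\|^2+\theta^2\ep^2+\mu_j\big).\]
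Summing over $j$ and using \eqref{small}, we obtain
\[\|Y_N\|_M^2-\ip{MY_0}{Y_N}\le\frac Cq+o(1).\]
On the other hand, $Y_N\in Z+a_N\ip{v_N}{f_0}f_0+V_0$. So \eqref{v} and \eqref{tail} give
\[\ip{MY_0}{Y_N}\le Cq^{-1/2}+o(1).\]
Adding these inequalities and passing to the limit along the blocks, we get $r^2\le Cq^{-1/2}$. This holds for all large $q$, and $C$ does not depend on $q$. This contradicts $r>0$.
\end{proof}

\begin{corollary}\label{C1}
For two metrics $M$ and $M_0$ on $H$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $M$ is a multiple of $M_0$.
\item[(ii)] Whenever two systems of the form \eqref{BF} or \eqref{FB} satisfy (A1)--(A4), have the same sum $A+B$, and use the metrics $M$ and $M_0$ respectively, strong convergence of the first implies strong convergence of the second.
\end{itemize}
\end{corollary}

\begin{proof}
Multiplying $M$, $\gamma$, $\alpha$ and $\beta$ by one positive number changes neither the systems nor the assumptions. Thus (i) implies (ii) by Theorem \ref{T1}. If (i) fails, apply Theorem \ref{T3} in $H_{M_0}$, where $M_0^{-1}M$ is a metric that is not a multiple of the identity. Then $A=0$ and $B=\nabla g$, with small step sizes, violate (ii).
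\end{proof}

\section{Examples}\label{S4}

In the first two examples, $H=\ell^2$ and $g$ is the function of Theorem \ref{T3}.

\begin{example}
Let $0<h\le1$, and run gradient descent with step $h$ in the first coordinate and step $1$ in all the others:
\[u_{n+1}=u_n-\operatorname{diag}(h,1,1,\dots)\nabla g(u_n).\]
For $M=\operatorname{diag}(1/h,1,1,\dots)$, the map $M^{-1}\nabla g$ is $1$-cocoercive in $H_M$. By Proposition \ref{P2} and Theorem \ref{T3}, the iteration is strongly convergent for every $h<1$, but not for $h=1$. Reducing the step to $h$ in all coordinates never makes it strongly convergent.
\end{example}

\begin{example}
Let $S$ be a bounded invertible linear operator. The substitution $u=Sy$ turns $\dot y=-\nabla(g\circ S)(y)$ into \eqref{GF} with $M=(SS^*)^{-1}$. Thus the gradient flow of $g\circ S$ is strongly convergent exactly when $S$ is not a multiple of an orthogonal operator. Consequently, no property of convex functions that is invariant under linear isomorphisms can characterize strong convergence of their gradient flows.
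\end{example}

\begin{example}
The semigroup of $A+B$ cannot be added to the list in Theorem \ref{T1}. Take $H=\R^2$, $A(x_1,x_2)=(-x_2,x_1)$, $B=0$, $M=I$ and $\gamma=\lambda=1$. The trajectories of \eqref{BF} satisfy $\|u(t)\|=\exp(-t/2)\|u(0)\|$, whereas the nonzero trajectories of $\dot x=-Ax$ are circles.
\end{example}

\begin{example}
Separability is necessary in Theorem \ref{T3}. In a nonseparable space, a trajectory of $\dot u=-\nabla g(u)$ lies in a proper closed subspace $H_0$. It is then also a trajectory of \eqref{GF} for $M=I+P_{H_0^\perp}$, which is not a multiple of $I$.
\end{example}

\section{Conclusions}

Under (A1)--(A4), strong convergence of the backward-forward and forward-backward systems is determined by the sum $A+B$ and by the metric up to a scalar factor. In a separable infinite-dimensional space, no two nonproportional metrics are interchangeable, even for smooth convex minimization. The set of metrics for which strong convergence fails can be a single ray, and it can be the set of all metrics. We do not know whether it can be the complement of a single ray.

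\end{document}
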